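\documentclass[runningheads]{llncs}

\usepackage[comma,authoryear,round,sectionbib]{natbib}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\newcommand{\V}{\mathcal{V}}
\newcommand{\Hs}{\mathcal{H}}

\title{Individually Rational Land and Neighbor Allocation: Bounds on Manipulability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Land and Neighbor Allocation: Bounds on Manipulability}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
When agents can veto plots or neighbors, every individually rational and Pareto optimal land allocation mechanism is manipulable. We ask by how much. The incentive ratio of a randomized mechanism is the largest factor by which an agent can raise her probability of reaching a given utility without risking an unacceptable outcome. Suppose that all values other than vetoes are nonnegative, and require individual rationality and Pareto optimality ex post. If each agent has at most $d$ friends, the optimal worst-case ratio is $(1+o(1))d$. If values are generic and each plot borders at most $\Delta$ others, it lies between $e\Delta-O(\log\Delta)$ and $4\Delta$, and the lower bound holds on planar layouts. Neither bound depends on the number $n$ of agents. With finite negative values or with default plots, the optimal ratio can be exactly $n$, even with two friends per agent and $\Delta\le 2$.
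\end{abstract}

\section{Introduction}

We study the assignment of land plots to agents who care both about their plot and about the people next door. The model is due to \citet{EPTZ20}. \citet{Aziz21} let agents declare plots or neighbors unacceptable, which we call a \emph{veto}. He showed that either kind of veto makes individual rationality (IR), Pareto optimality (PO), and strategyproofness (SP) incompatible.

A planner who insists on IR and PO must therefore tolerate some manipulation, and would like to know how much. The usual remedy performs badly. Under random serial dictatorship over the IR allocations, a popular agent is likely to be chosen as somebody's neighbor before her own turn comes. By vetoing her admirers, she can multiply her expected utility by $n/2$, where $n$ is the number of agents. Must the gain from manipulation grow with the size of the market?

We show that it need not if agents have few friends, or if values are generic and plots have few neighbors. We use a serial dictatorship in which the dictator may have to pass her turn to somebody whom she wants next door. Every outcome is IR and PO. We measure manipulability by the \emph{incentive ratio}: the largest factor by which a misreport that risks no unacceptable outcome can raise the probability of reaching a given utility. The same factor bounds the gain in expected utility.

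\begin{center}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llcc}
\toprule
Source of IR & Restriction & Lower bound & Upper bound\\
\midrule
vetoes & at most $d$ friends each & $d+1$ & $(1+\sqrt d)^2$\\
vetoes & generic, degree at most $\Delta$ & $e\Delta-O(\log\Delta)$ & $4\Delta$\\
negative values & plots on a cycle, $n\ge3$ & $n$ & $n$\\
default plots & plots in pairs, even $n\ge4$ & $n$ & $n$\\
\bottomrule
\end{tabular}
\end{center}

The table gives our bounds on the best worst-case ratio of an IR and PO mechanism. In the first two rows, all values other than vetoes are nonnegative. \emph{Generic} means that an agent is never exactly indifferent between acceptable outcomes with different sets of friends next door. For such values, the ratio is at most $4$ for plots in pairs, $8$ along a road, and $16$ on a grid, however many agents there are. The last two rows concern the other forms of IR that \citet{Aziz21} discusses. For these, nothing improves on random serial dictatorship in the worst case.

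\paragraph{Related Work}

The conflict between IR, PO, and SP was shown for marriage markets by \citet{AlBa94} and studied in a general allocation model by \citet{Sonm99}. These results, like those of \citet{Aziz21}, concern deterministic mechanisms and exact SP. Exactly SP mechanisms for roommate problems in which everyone must be matched are studied by \citet{RoAh20}, \citet{HNR24}, and \citet{LeRo25}.

Incentive ratios were introduced for Fisher markets by \citet{CDZ11}. \citet{WWZ20} bound the expected-utility ratio of probabilistic serial by $3/2$, in a setting without neighbors. Two positive results for two-sided markets are closer to ours. In a marriage market with strict preferences, no manipulation of a stable mechanism gives an agent more than her best stable partner \citep{DGS87}. A fair coin toss between the two deferred acceptance outcomes therefore has ratio at most $2$. \citet{EVZ25} obtain a factor of $2$ for hospitals with matroid rank valuations. Our setting has no division into two sides, and agents also compete for locations.

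Our mechanism builds on serial dictatorship for coalition formation \citep{ABH13}. Letting requests change the picking order goes back to the ``you request my house, I get your turn'' mechanism of \citet{AbSo99}. In the mechanisms of \citet{EPTZ20}, where agents have at most one friend and no vetoes, a dictator's friend picks right after her. In ours, the friend sometimes picks in her place.

\section{Preliminaries}

\paragraph{Model}

There is a set $N=\{1,\dots,n\}$ of agents and a set $\V$ of plots. The plots are the vertices of an undirected \emph{plot graph} with maximum degree $\Delta\ge1$. An \emph{allocation} $A$ places some of the agents on distinct plots. Agents on adjacent plots are \emph{neighbors}. Agent $i$ reports a value $u_i(v)$ for each plot $v$ and a value $\phi_{i,j}$ for each other agent $j$, all in $\mathbb{Q}\cup\{-\infty\}$. If she is placed, her utility is
\[
U_i(A)=u_i(A(i))+\sum_{j\text{ neighbor of }i\text{ in }A}\phi_{i,j}.
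\]
Otherwise it is $0$. A value of $-\infty$ is a \emph{veto}. The \emph{friends} of $i$ are $F_i=\{j:\phi_{i,j}>0\}$. Friendship need not be mutual, and an agent may be a friend of any number of others. We write $\phi_i(S)=\sum_{j\in S}\phi_{i,j}$. In our examples, values that are not mentioned are $0$.

In a \emph{veto profile}, every value is nonnegative or $-\infty$. Except in Proposition~\ref{prop:rsd} and Theorem~\ref{thm:n}, all true and reported profiles are veto profiles. A veto profile is \emph{generic} if, for every agent $i$, all plots $v,w$ that she does not veto, and all $S,T\subseteq F_i$,
\[
u_i(v)+\phi_i(S)=u_i(w)+\phi_i(T)\quad\Longrightarrow\quad S=T.
\]
This permits ties between plots and indifference towards strangers. For fixed plot values and sets of friends, it excludes only finitely many hyperplanes of friendship values. Adding vetoes preserves it.

\paragraph{Properties}

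An allocation is \emph{IR} if every agent has nonnegative utility. It is \emph{PO} if no allocation is at least as good for everyone and better for someone. A \emph{mechanism} $M$ maps each profile to a lottery over allocations. It is IR and PO if every allocation that it can return is IR and PO for the reported profile.

Let $R$ be the true profile, and let $R'$ arise from a misreport by agent $i$. The misreport is \emph{safe} if every allocation that $M(R')$ can return is IR for $R$. The \emph{incentive ratio} of $M$ at $R$ is the least $\rho$ such that
\begin{equation}\label{eq:ratio}
\Pr[U_i(M(R'))\ge t]\le\rho\cdot\Pr[U_i(M(R))\ge t]
\end{equation}
for every agent $i$, every safe misreport, and every $t$. Here $U_i$ is the true utility. The ratio on a class of profiles is the supremum over the class.

Condition~\eqref{eq:ratio} is equivalent to saying that a safe misreport raises the expectation of $\psi(U_i)$ by a factor of at most $\rho$, for every nondecreasing $\psi\ge0$. It thus covers every attitude to risk, and $\rho=1$ is SP in the sense of stochastic dominance. At a veto profile, an unsafe misreport has expected utility $-\infty$, so nothing is lost by ignoring it. For an IR mechanism, a misreport that only lowers values or adds vetoes is always safe.

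\emph{Serial dictatorship} starts with the set $X$ of IR allocations. The agents, in some order, each replace $X$ by the set of their favorite members of $X$. Any remaining allocation is then returned. It is IR, and it is PO because a Pareto improvement would also be IR, so the first agent in the order who gains from it would have chosen differently.

\begin{proposition}\label{prop:rsd}
Serial dictatorship in a uniformly random order has incentive ratio at most $n$ at every profile. Its ratio is at least $n/2$ at a generic veto profile with two adjacent plots and one friend per agent.
\end{proposition}
\begin{proof}
With probability $1/n$, an agent is first and receives her best IR utility. No safe misreport gives her more than that utility.

For the lower bound, let $\phi_{1,2}=1$ and $\phi_{j,1}=1$ for all $j\ne1$. Agent~1 lives next to agent~2 exactly when one of the two is first, which has probability $2/n$. If she vetoes agents $3,\dots,n$, she does so with certainty. \qed
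\end{proof}

\section{Achieving IR, PO, and a Bounded Incentive Ratio}

For an agent $a$ and a number $t\ge0$, let $L_a(t)$ be the union of all $S\subseteq F_a$ such that $u_a(v)+\phi_a(S)=t$ for some plot $v$ of degree at least $|S|$. Whenever $a$ has utility $t$, all friends next to her belong to $L_a(t)$. At a generic profile, $|L_a(t)|\le\Delta$.

The mechanism \emph{Pass the Turn} has a parameter $x\in(0,1)$ and two versions. The \emph{list} of agent $a$ at level $t$ is $L_a(t)$ in the first version and $F_a$ in the second.

\begin{enumerate}
\item Let $X$ be the set of IR allocations. All agents are \emph{waiting}, and agent~1 holds the turn.
\item Repeat the following $n$ times. The holder $a$ of the turn stops waiting. Her \emph{level} is $t=\max_{A\in X}U_a(A)$. Let $K$ be the set of waiting agents on her list at level $t$. She \emph{acts} in one of two ways.
\begin{enumerate}
\item If $K\ne\emptyset$, then with probability $1-x$ she \emph{passes} the turn to a uniformly random member of $K$. The set $X$ does not change.
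\item If she does not pass, she \emph{commits}: $X$ becomes $\{A\in X:U_a(A)=t\}$, and the turn goes to the lowest-numbered waiting agent, if there is one.
\end{enumerate}
\item The agents who passed, in increasing order, each replace $X$ by the set of their favorite members of $X$. Return any remaining allocation.
\end{enumerate}

Every run is a serial dictatorship in some order, so the mechanism is IR and PO at every veto profile. The idea behind its incentives is that an agent's report has no effect until somebody needs her as a neighbor. At that moment she has a fair chance of obtaining the best outcome that is still available.

To make this precise, fix a true veto profile $R$, an agent $i$, and a safe misreport leading to $R'$. A \emph{history} $H$ describes an initial part of Step~2. It records who has acted and how, the levels of those who committed, and the next holder. Let $X(H)$ be the set of allocations that are IR for $R$ and give each committed agent her recorded level. Let
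\[
B(H)=\max_{A\in X(H)}U_i(A).
\]
We call $H$ \emph{clean} if it has positive probability under both $R$ and $R'$, agent $i$ has not acted, and $i\notin L_b(t_b)$ whenever an agent $b$ has committed at level $t_b$.

\begin{lemma}\label{lem:clean}
Let $H$ be clean.
\begin{enumerate}
\item[(a)] Every allocation returned after $H$ under $R'$ lies in $X(H)$. In particular, it gives $i$ true utility at most $B(H)$.
\item[(b)] If the next holder $a\ne i$ has level $t$ under $R$, and $i\notin L_a(t)$, then her level under $R'$ is also $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The allocation is IR for $R$ because the misreport is safe. It gives the committed agents their levels, and their reports are the same in $R$ and $R'$.

(b) Let $t'$ be her level under $R'$. She commits with positive probability, so some allocation returned after $H$ under $R'$ gives her $t'$. By (a), $t'\le t$.

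Conversely, take $A\in X(H)$ with $U_a(A)=t$, and remove $i$ from her plot if she has one. Since $A$ is IR and $R$ is a veto profile, every term in every agent's utility is nonnegative. The new allocation is therefore IR whatever $i$ reports. In $A$, agent $i$ is not a neighboring friend of $a$ or of any committed agent, so their utilities do not change. The new allocation is thus available to $a$ after $H$ under $R'$, and $t'\ge t$. \qed
\end{proof}

\begin{theorem}\label{thm:degree}
Pass the Turn with lists $L_a(t)$ and $x=1/2$ is IR and PO. On a plot graph of maximum degree $\Delta$, its incentive ratio at every generic veto profile is at most $4\Delta$.
\end{theorem}
\begin{proof}
The misreport need not be generic. Let $\Hs$ consist of the histories of positive probability under $R$ in which $i$ has neither acted nor been on the list, computed under $R$, of an agent who acted.

Every $H\in\Hs$ has the same probability $P(H)$ under $R$ and $R'$, and hence is clean. This follows by induction on its length. At each step of $H$, the holder is not $i$ and does not list $i$. By Lemma~\ref{lem:clean}(b), she has the same level under both profiles. She therefore has the same list and the same probability of each action.

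Let $\Hs^*$ consist of the histories in $\Hs$ whose next holder is $i$ or lists $i$ under $R$. Agent $i$ eventually acts, so a run under $R$ goes through exactly one member of $\Hs^*$. No member extends another, and their probabilities sum to one. Hence a run under $R'$ also goes through exactly one of them.

Consider $H\in\Hs^*$ under $R$. Lists have at most $\Delta$ members. So either $i$ holds the turn, or it is passed to her in the next step with probability at least $1/(2\Delta)$. She then commits with probability at least $1/2$ and receives $B(H)$. Together with Lemma~\ref{lem:clean}(a), this gives, for every $t$,
\[
\Pr[U_i(M(R))\ge t]\ \ge\ \frac1{4\Delta}\sum_{\substack{H\in\Hs^*\\ B(H)\ge t}}P(H)\ \ge\ \frac1{4\Delta}\Pr[U_i(M(R'))\ge t].
\]
This is \eqref{eq:ratio} with $\rho=4\Delta$. \qed
\end{proof}

If agents have few friends, we can drop genericity and improve the constant. The reason is that the list $F_a$ does not depend on anybody else's vetoes.

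\begin{theorem}\label{thm:friends}
Let $d\ge1$. Pass the Turn with lists $F_a$ and $x=1/(1+\sqrt d)$ is IR and PO. On any plot graph, its incentive ratio is at most $(1+\sqrt d)^2$ at every veto profile in which each agent has at most $d$ friends.
\end{theorem}
\begin{proof}
Now let $\Hs$ consist of the histories of positive probability under $R$ in which $i$ has not acted, nobody has passed the turn to $i$, and $i$ is not a friend of a committed agent. For a holder $a\ne i$, the probability of each action depends only on $F_a$ and on who is waiting. If $i\notin F_a$, then Lemma~\ref{lem:clean}(b) shows that after a clean history she commits at the same level under both profiles. By induction, every $H\in\Hs$ is clean and has the same probability $P(H)$ under $R$ and $R'$.

Every run leaves $\Hs$ exactly once. Given $H\in\Hs$, let $\ell(H)$ be the probability that it leaves in the next step. Let $g(H)$ be the probability under $R$ that it does so and that $i$ is the first agent to commit after $H$. In that event, $i$ receives $B(H)$. There are three cases for the next holder $a$.
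\begin{enumerate}
\item If $a\ne i$ and $i\notin F_a$, then $\ell(H)=0$.
\item If $a=i$, then $\ell(H)=1$ and $g(H)\ge x$.
\item If $i\in F_a$ and $a$ has $k\le d$ waiting friends, then $\ell(H)=x+(1-x)/k$ and $g(H)\ge x(1-x)/k$.
\end{enumerate}
In each case, $\ell(H)$ is the same under both profiles, and $\ell(H)\le\rho\,g(H)$ for
\[
\rho=\frac{d}{1-x}+\frac1x=(1+\sqrt d)^2.
\]
Summing over the $H\in\Hs$ with $B(H)\ge t$ and using Lemma~\ref{lem:clean}(a), we obtain
\begin{align*}
\Pr[U_i(M(R'))\ge t]&\le\sum P(H)\ell(H)\\
&\le\rho\sum P(H)g(H)\le\rho\Pr[U_i(M(R))\ge t],
\end{align*}
as required. \qed
\end{proof}

\section{Impossibility of Achieving Smaller Incentive Ratios}

We first show that Theorem~\ref{thm:friends} is asymptotically optimal, even if only one kind of veto is allowed. In Theorems~\ref{thm:clique} and~\ref{thm:planar}, the misreports obey the same restrictions as the true profiles.

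\begin{theorem}\label{thm:clique}
Let the plot graph be complete with $d+1\ge2$ plots. On generic veto profiles with at most $d$ friends per agent, every IR and PO mechanism has incentive ratio
\begin{enumerate}
\item[(a)] at least $d+1$, if there are $d+1$ agents and only plots can be vetoed;
\item[(b)] at least $d$, if there are $2d$ agents and only neighbors can be vetoed.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Fix a plot $z$. Let $u_i(z)=1$ and $\phi_{i,j}=2^j$ for all $i$ and all $j\ne i$. This profile is generic. Some agent $i$ receives $z$, and hence her maximum possible utility, with probability at most $1/(d+1)$.

Suppose that she vetoes all other plots. Every friend is worth more than $z$. So an allocation that leaves somebody out is dominated by one that places everybody, with $i$ on $z$. She now receives her maximum utility with certainty.

(b) The agents are $1,\dots,d$ and guests $g_1,\dots,g_d$. Guests veto one another. Let $\phi_{i,g_i}=1$, and let $\phi_{i,j}=2^j$ for distinct $i,j\in\{1,\dots,d\}$. This profile is generic. An IR allocation places at most one guest, so some $i\le d$ lives next to all her friends with probability at most $1/d$.

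Suppose that she vetoes every guest except $g_i$. Let $A^*$ place $1,\dots,d$ and $g_i$. An agent $j\ne i$ can now have $g_j$ next door only if $i$ is left out, and she values $i$ more than $g_j$. So everybody finds $A^*$ at least as good as any IR allocation. By PO, agent $i$ lives next to all her friends with certainty. \qed
\end{proof}

A deterministic mechanism with a finite ratio has ratio $1$. By (a), randomization is therefore necessary for a finite ratio, even with two agents and two plots.

Theorem~\ref{thm:clique} gives a lower bound of $\Delta+1$, but a large clique is not a possible map of land. We next show that planar layouts do not help. In fact, chains of manipulations force a larger constant than the clique argument does.

\begin{theorem}\label{thm:planar}
For every $\Delta\ge4$, there are a planar plot graph of maximum degree $\Delta$ and a set of agents for which every IR and PO mechanism has incentive ratio at least
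\[
e(\Delta-3)\,(e^2\Delta^4)^{-1/(\Delta+1)}=e\Delta-O(\log\Delta)
\]
on generic veto profiles in which only plots are vetoed.
\end{theorem}
\begin{proof}
We build many separate villages and one agent, the hub, whom everybody wants next door. We then show that a small ratio would force her to be placed with total probability greater than one. Let $b=\Delta-2$ and $s=\Delta$.

\medskip\noindent\emph{Trees.}
A \emph{code} is either the word $0$ or a word $1c_1\cdots c_b\#$, where $c_1,\dots,c_b$ are codes. Codes describe ordered rooted trees in which each inner node has $b$ children, with $0$ describing a leaf. No code is a proper prefix of another. A proper prefix of a code determines whether the next symbol is $\#$. Hence two distinct codes first differ where one has $0$ and the other has $1$. We call the one with $1$ \emph{larger}.

Let $\Omega$ be the set of codes with $s$ inner nodes. Its size is the Fuss--Catalan number \citep[Section~7.5]{GKP94}
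\[
|\Omega|=\frac{1}{(b-1)s+1}\binom{bs}{s}.
\]
We name each node of $w\in\Omega$ by the prefix of $w$ that precedes the code of its subtree. The root is thus the empty word. A name can occur in many trees, as a leaf in some and as an inner node in others. Its parent is the same in all of them, namely the part of the name before the last $1$ whose matching $\#$ has not yet appeared.

\medskip\noindent\emph{Agents and plots.}
There is one agent for each name, and one further agent $h$, the \emph{hub}. For each $w\in\Omega$, the plot graph has a component, called \emph{village} $w$. It has a plot $(w,p)$ for each node $p$ of $w$, and these plots are adjacent as in the tree. It also has a plot $(w,h)$, adjacent to the plots of the $s$ inner nodes. A tree with one added vertex is planar. The maximum degree is $\max\{b+2,s\}=\Delta$.

\medskip\noindent\emph{Preferences.}
Each agent $a$ vetoes all plots except \emph{her} plots, which are those of the form $(w,a)$. The hub values her plots at $0$ and the root at $1$. Any other agent $p$ values the hub at $b+2$, and she values at $1$ every agent who is her child in some tree. If $p$ is a leaf of $w$, she values $(w,p)$ at $b+1$. If she is an inner node whose subtree has code $c$, she values it at $\theta(c)\in(0,1)$. We choose $\theta$ so that larger codes have strictly smaller values.

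For an inner node $p$ of $w$, let her \emph{full value} $f_p(w)$ be her utility on $(w,p)$ with the hub and all $b$ children next door. It depends only on $p$ and on the code of her subtree. On a leaf plot she has no friend next door in any IR allocation, and so gets exactly $b+1$. Moreover, the following hold for IR allocations.
\begin{enumerate}
\item[(i)] On an inner plot without the hub next door, $p$ gets less than $b+1$. All her full values exceed $b+1$.
\item[(ii)] On an inner plot with a child missing, $p$ gets less than each of her full values.
\item[(iii)] If $p$ is an inner node of $w$ and $w'$, and her subtree has a larger code in $w'$, then $f_p(w')<f_p(w)$.
\end{enumerate}
These are finitely many strict inequalities. We perturb the positive friendship values slightly, so that the inequalities still hold and the profile is generic.

\begin{claim}
Suppose that further plot vetoes are added, but nobody vetoes her plot in village $w$. Let $A$ be an IR and PO allocation that does not place the hub in another village. Then $A$ places the hub in $w$ next to the root, and it gives every inner node $p$ of $w$ utility $f_p(w)$.
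\end{claim}
\begin{proof}
Obtain $A'$ by moving the hub and all nodes of $w$ to their plots in $w$. By IR, nobody else occupies these plots.

An agent who is neither the hub nor a node of $w$ loses nothing. She was not next to the hub. None of her children is moved, because the parent of a node of $w$ is a node of $w$. A node of $w$ who was already in village $w$ loses nothing either. A node of $w$ who was elsewhere or unplaced had at most $b+1$ by (i), and now has at least $b+1$. Finally, the hub now has her only friend next door.

So nobody is worse off in $A'$. By PO, everybody has the same utility in $A$ as in $A'$, which proves the claim. \qed
\end{proof}

\noindent\emph{The chain of manipulations.}
Let $q$ be a prefix of a word in $\Omega$. We call an agent $p\ne h$ \emph{closed in $q$} if $q$ begins with $pc$ for some code $c\ne0$. In the profile $R_q$, each such agent also vetoes all villages that do not begin with $pc$. All these profiles are generic. If $w$ begins with $q$, then nobody vetoes her plot in $w$ under $R_q$.

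Consider an IR and PO mechanism with finite ratio $\rho$. Let $\pi(q)$ be the probability under $R_q$ that it places the hub in a village beginning with $q$. Let $\nu(q)$ be the number of such villages, and let $r(q)$ be $s$ minus the number of symbols $\#$ in $q$. We prove
\begin{equation}\label{eq:chain}
\pi(q)\ge\nu(q)\,\rho^{-r(q)-1}
\end{equation}
by induction from longer prefixes to shorter ones. All misreports below only add vetoes, so they are safe.

\begin{enumerate}
\item Suppose that $q=w\in\Omega$. If the hub deviates from $R_w$ by vetoing all other villages, then by the claim she lives next to the root with certainty. Under $R_w$, she must therefore do so with probability at least $1/\rho$. The root accepts only village $w$ under $R_w$. Hence $\pi(w)\ge1/\rho$, which is \eqref{eq:chain}.

\item Suppose that the symbol after $q$ is $0$ or $1$. Neither symbol changes the profile. So $\pi(q)=\pi(q0)+\pi(q1)$ and $\nu(q)=\nu(q0)+\nu(q1)$, where we omit a term if no village begins with that word. Since $r$ does not change, \eqref{eq:chain} follows.

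\item Suppose that the symbol after $q$ is $\#$. Then $q=p1c_1\cdots c_b$ for an agent $p$ and codes $c_1,\dots,c_b$. The profile $R_{q\#}$ arises from $R_q$ by a misreport of $p$. She has the same full value $t$ in all villages beginning with $q$. By the claim, the misreport gives her $t$ with probability at least $\pi(q\#)$. Under $R_q$, she therefore gets at least $t$ with probability at least $\pi(q\#)/\rho$.

We show that this event puts the hub in a village beginning with $q$. By (i) and (ii), agent $p$ is on an inner plot in some village $w'$, with the hub and all her children next door. Let her subtree in $w'$ have code $1c'_1\cdots c'_b\#$. Suppose that $c'_j\ne c_j$ for some $j$, and take the least such $j$. Her $j$th child in $w'$ is $y=p1c_1\cdots c_{j-1}$.
\begin{enumerate}
\item If $c_j\ne0$, then $y$ is closed in $q$. The word $w'$ begins with $yc'_j$, so it does not begin with $yc_j$. Thus $y$ has vetoed her plot in $w'$, contradicting IR.
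\item If $c_j=0$, then $c'_j$ begins with $1$. By (iii), $f_p(w')<t$, again a contradiction.
\end{enumerate}
So $w'$ begins with $q$, and $\pi(q)\ge\pi(q\#)/\rho$. Since $\nu(q)=\nu(q\#)$ and $r(q)=r(q\#)+1$, we obtain \eqref{eq:chain}.
\end{enumerate}

For the empty prefix, \eqref{eq:chain} gives $\rho^{s+1}\ge|\Omega|$. Using $\binom{bs}{s}\ge((b-1)s)^s/s!$ and $s!\le es(s/e)^s$, we conclude that
\[
\rho^{\Delta+1}\ \ge\ \frac{(e(b-1))^s}{e\,b\,s^2}\ \ge\ \frac{(e(\Delta-3))^{\Delta+1}}{e^2\Delta^4}.
\]
Taking roots proves the theorem. \qed
\end{proof}

Lemma~\ref{lem:clean} used the fact that, at a veto profile, an agent's departure never makes an allocation unacceptable to somebody else. This fails if values can be finite and negative. It also fails with \emph{default plots}, where a default allocation $A^0$ is given and IR means $U_i(A)\ge U_i(A^0)$ for all $i$. In that setting, safety and serial dictatorship refer to this form of IR. Our last theorem shows that neither setting admits a bound in terms of $d$ and $\Delta$ alone.

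\begin{theorem}\label{thm:n}
The smallest incentive ratio of an IR and PO mechanism is exactly $n$ in each of the following settings, even if every agent has two friends.
\begin{enumerate}
\item[(a)] Plot values may be finite and negative, and the plot graph is a cycle of length $n\ge3$.
\item[(b)] All values are nonnegative, $n\ge4$ is even, the plot graph consists of $n$ disjoint edges, and the default allocation fills $n/2$ of them.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof of the upper bound in Proposition~\ref{prop:rsd} applies to both settings. For the lower bounds, we give a profile and a plot $z$ such that any agent can safely secure a utility that she can only reach on $z$. This suffices, because some agent receives $z$ with probability at most $1/n$ under truthful reporting.

(a) With indices modulo $n$, let $\phi_{i,i+1}=4$ and $\phi_{i,i-1}=2$. Every agent values $z$ at $-5$ and the other plots at $-6$. A placed agent needs both friends next door. So an IR allocation places either nobody, or everybody in cyclic order. In the second case, the agent on $z$ gets $1$ and the others get $0$.

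If $i$ lowers her value for the plots other than $z$ to $-7$, then every nonempty IR allocation puts her on $z$. Such allocations exist and dominate the empty one. So she gets $1$ with certainty.

(b) Let the default pairs be $\{1,2\},\{3,4\},\dots,\{n-1,n\}$. We call these pairs and their plots \emph{old}. We call the pairs $\{2,3\},\dots,\{n,1\}$ and the vacant plots \emph{new}. Fix a new plot $z$. Each agent values her old partner at $3$ and her new partner at $8$. Her plot values are as follows.
\begin{center}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{cccc}
\toprule
her default plot & other old plots & $z$ & other new plots\\
\midrule
$6$ & $0$ & $20$ & $2$\\
\bottomrule
\end{tabular}
\end{center}
IR requires utility at least $9$. So each agent is on her default plot next to her old partner, or on a new plot next to her new partner, or on $z$.

Let $S$ be the set of agents on new plots. Its complement is a union of old pairs. Hence so is $S$, and $|S|$ is even. Every member of $S$ who is not on $z$ is next to her new partner. By parity, the same holds for an agent on $z$. Thus $S$ is also a union of new pairs, which forces $S=\emptyset$ or $S=N$.

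If $i$ lowers her value for the new plots other than $z$ to $0$, then every IR allocation with $S=N$ puts her on $z$. Such allocations exist and dominate the default. So she gets $28$ with certainty. \qed
\end{proof}

The following remarks describe what our results leave open.

\begin{remark}[Ties]
Theorem~\ref{thm:degree} assumes genericity. At arbitrary veto profiles, we can keep IR and the ratio $4\Delta$ by weakening PO. Before running the mechanism, add $\delta_i2^j$ to each positive $\phi_{i,j}$, where $\delta_i>0$ depends only on the report of $i$. Take it small enough to preserve all strict comparisons among the numbers $u_i(v)+\phi_i(S)$ with $S\subseteq F_i$. The new profile is generic and has the same IR allocations. Each event $U_i\ge t$ is an event of the same form for the new utilities, so \eqref{eq:ratio} holds. The outcome admits no Pareto improvement in which everyone who loses a neighboring friend is strictly better off, since that would also be a Pareto improvement for the new profile. We do not know whether exact PO allows a bound in terms of $\Delta$ alone when agents have both arbitrary ties and many friends.
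\end{remark}

\begin{remark}[Constants and risk neutrality]
We have not closed the gap between the constants $e$ and $4$. Our upper bounds apply in particular to agents who maximize the expectation of $U_i$, and so does the lower bound of Theorem~\ref{thm:n}(a). Theorems~\ref{thm:clique} and~\ref{thm:planar} use the full strength of \eqref{eq:ratio}. They do not rule out a smaller factor for risk-neutral agents at veto profiles.
\end{remark}

\begin{remark}[Computation]
Pass the Turn solves at most $2n$ optimization problems over sets of IR allocations, and we do not claim that it runs in polynomial time. \citet{Aziz21} observes that finding any PO allocation is NP-hard in general. Our lower bounds hold regardless of running time.
\end{remark}

\end{document}
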